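# Strong Gaussian Approximation of Constant Learning Rate SGD: A Short Proof via the Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the KMT type approximation of Keslin and Wu (2026) for the accumulated errors of constant learning rate stochastic gradient descent (SGD), centered at the true optimum. We integrate the gradient flow to obtain one deterministic function, which does not depend on the learning rate. Its increments along the SGD path cancel the nonlinear part of the drift, so the bias and the initialization correction both come out of a one step Taylor expansion. No functional dependence bound is needed, and no expansion of the mean or covariance of the iterates. We obtain the full theorem, for every run length and the whole range of learning rates, and find that one of its three tail terms can be deleted. The biased functional central limit theorem (FCLT) and the Richardson–Romberg results follow quickly.

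## 1 Introduction

SGD with a constant learning rate is a basic method for minimizing an expected loss $G(\theta)=\mathbb E g(\theta,X)$ from streaming data. Given i.i.d. observations $X_1,X_2,\dots$, a starting point $\theta_0\in\mathbb R^d$ and a learning rate $\gamma$, it computes
$$\theta_k=\theta_{k-1}-\gamma\nabla g(\theta_{k-1},X_k).$$
Simultaneous inference for the minimizer $\theta^*$ from averaged iterates requires the joint behavior of the sums $\sum_{k\le m}(\theta_k-\theta^*)$ over all $m\le n$. The Bias KMT theorem of Keslin and Wu (2026, Theorem 3.1) couples these sums to a Gaussian process, in the manner of Komlós, Major and Tusnády (1975). It assumes finitely many moments, and its constants are uniform in $n$ and $\gamma$.

The difficulty is the nonlinear part of $\nabla G$. Summed along the path, it contributes a bias of order $n\gamma$ and an initialization effect of order $1/\gamma$. Both must be identified, and what remains must be bounded uniformly in $m$.

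The original proof treats the fluctuation and the mean of this sum separately. For the fluctuation it uses functional dependence bounds and one martingale for each lag. For the mean it expands around $\mathbb E\theta_k$, compares the covariance of the iterates with that of a linear recursion, expands the latter covariance, and compares $\mathbb E\theta_k$ with the gradient flow.

We replace these steps by one telescoping identity. The proof consists of three short lemmas and a summation. Its only imported probability results are the martingale inequalities of Doob and Rio and the Gaussian coupling of i.i.d. vectors. The original proof also uses all three.

### 1.1 Related work

The theorem, its Gaussian process and the consequences derived below are due to Keslin and Wu (2026). They build on the moment and dependence bounds of Wei et al. (2025). We know of no other proof of their theorem.

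Li et al. (2026) prove strong approximations at a fixed learning rate, centered at the stationary mean. Sheshukova et al. (2025) obtain remainders of the same orders as ours for a single extrapolated tail average. They work through the invariant law of the chain and a Rosenthal inequality.

Our method has older sources. Splitting a sum into a martingale and a telescoping part goes back to Gordin (1969). Mattingly, Stuart and Tretyakov (2010) study time averages of a numerical scheme by expanding, along the scheme, a solution of the Poisson equation of the limiting dynamics.

The closest use of this idea for SGD is by Dieuleveut, Durmus and Bach (2020). They use the gradient flow and its Poisson equation to expand expectations, for objectives with five derivatives. Allmeier and Gast (2024) compute the bias by a related generator comparison on a compact parameter set. Lemma A.1 belongs to this line of work. Lemma A.2 is the usual contraction argument for moments of SGD, centered at the flow. The summation step (A.11) also appears in Keslin and Wu (2026, Lemma C.2). We prove all three here.

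Our contribution is to use the Poisson equation path by path and to show that it yields the maximal bound at full strength.

## 2 Assumptions and notation

We write $|\cdot|$ for the Euclidean norm and for the operator norm of a linear or multilinear map, and $\|V\|_s=(\mathbb E|V|^s)^{1/s}$. Let $\Delta_k=\theta_k-\theta^*$. The starting point is arbitrary and fixed. Fix $p\ge2$ and put $r=2p$.

**Assumption 1.** $G$ is $\mu$-strongly convex, the $X_k$ are i.i.d., and $\mathbb E\nabla g(\theta,X)=\nabla G(\theta)$.

**Assumption 2.** The loss $g$ is continuously differentiable in $\theta$, and
$$M_r=\|\nabla g(\theta^*,X)\|_r<\infty,\qquad \|\nabla g(\theta,X)-\nabla g(\theta',X)\|_r\le L_r|\theta-\theta'|.$$

**Assumption 3.** $G$ has a third derivative that is globally Lipschitz, with constant $K$.

The learning rate satisfies
$$0<\gamma\le\min\Big\{1,\frac{\mu}{(6r-5)L_r^2}\Big\}.\tag{1}$$
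Define
$$A=\nabla^2G(\theta^*),\quad Z_k=\nabla g(\theta^*,X_k),\quad S=\mathbb EZ_kZ_k^\top,\quad A\Gamma+\Gamma A=S,\quad b=-\tfrac12\nabla^3G(\theta^*)[\Gamma].$$
Here a bilinear map $T$ acts on matrices by linear extension of $T[uv^\top]=T[u,v]$.

The letter $C$ denotes finite constants depending only on $p,\mu,K,L_r,M_r$ and $|\Delta_0|$. We do not track their values.

## 3 Accumulated errors: pathwise bound and strong approximation

Let
$$F(y)=\nabla G(\theta^*+y),\qquad R(y)=F(y)-Ay,\qquad Q=I_d-\gamma A.$$
Let $\phi_s(y)$ be the gradient flow, so that $\dot\phi_s=-F(\phi_s)$ and $\phi_0(y)=y$. Put $x(s)=\phi_s(\Delta_0)$ and $x_k=x(k\gamma)$. For i.i.d. $Z_j^\diamond\sim N(0,S)$, the Gaussian process of Keslin and Wu is
$$\Delta_k^\diamond=Q^k\Delta_0-L_k^\diamond+\gamma\sum_{j=1}^kQ^{k-j}\{\gamma b-R(x_{j-1})\},\qquad L_k^\diamond=\gamma\sum_{j=1}^kQ^{k-j}Z_j^\diamond.\tag{2}$$
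Finally, set $\sigma=\gamma^{-1/2}+\sqrt{n\gamma}$.

**Theorem 3.1 (Bias KMT).** *Let Assumptions 1–3 and (1) hold, and let $n\ge1$. There is a random variable $Y\ge0$ with $\|Y\|_p\le C\sigma$ such that, however the $Z_j^\diamond$ are coupled to the data,*
$$\max_{m\le n}\Big|\sum_{k=1}^m(\Delta_k-\Delta_k^\diamond)\Big|\le\frac1\mu\max_{m\le n}\Big|\sum_{k=1}^m(Z_k-Z_k^\diamond)\Big|+y_0+Y,\qquad y_0=Cn\gamma^{3/2}.\tag{3}$$
*If $\|Z_1\|_{p_1}<\infty$ for some $p_1\ge2$, the $Z_j^\diamond$ can be constructed on an extension of the probability space so that, for every $z>0$,*
$$\mathbb P\Big\{\max_{m\le n}\Big|\sum_{k=1}^m(\Delta_k-\Delta_k^\diamond)\Big|>y_0+z\Big\}\le C_1\frac n{z^{p_1}}+C\frac{(\gamma^{-1/2}+\sqrt{n\gamma})^p}{z^p}.\tag{4}$$
*The constant $C_1$ depends only on $\mu$, $p_1$, $d$ and the law of $Z_1$.*

The hypotheses of Keslin and Wu (2026, Theorem 3.1) imply ours with $p=p_3$. Their conclusion is (4) with an offset at most $C(1+n\gamma^{3/2}+n\gamma^2)$ and with the further term $C_2(\gamma^{-1}+n\gamma)^{p_2/2}/z^{p_2}$ on the right. Thus Theorem 3.1 contains theirs, and it needs no condition at order $p_2$.

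*Proof outline.* The complete proof is in Appendix A. Define
$$w(y)=y-A\int_0^\infty\phi_s(y)\,ds.\tag{5}$$
This function solves the Poisson equation $Dw(y)F(y)=R(y)$, and $\frac12D^2w(0)[S]=-b$. By Taylor's formula, $\gamma^{-1}\{w(\Delta_k)-w(\Delta_{k-1})\}$ has conditional mean close to $-R(\Delta_{k-1})-\gamma b$.

Summing over $k$ expresses the accumulated nonlinearity through the bias, a martingale, a small drift and the two endpoint values of $w$. The initial endpoint gives the initialization correction in (2). The drift is bounded by telescoping $|\Delta_k|^2$. The final endpoint enters only through a geometric average, so Cauchy–Schwarz bounds it for all $m$ at once. ∎

As a consequence we recover Theorem 3.2 of Keslin and Wu (2026). Below, $B$ is a standard Brownian motion.

**Theorem 3.2 (FCLT with bias).** *Let Assumptions 1–3 hold with $r=4$, and let $\sqrt n\gamma\to c\in(0,\infty)$. For each $\epsilon\in(0,1)$, in $D([\epsilon,1],\mathbb R^d)$,*
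$$\frac1{\sqrt n}\sum_{k\le nt}\Delta_k\Rightarrow-A^{-1}S^{1/2}B(t)+ctA^{-1}b+\frac1c\int_0^\infty x(s)\,ds.$$

Appendix B contains the proof.

## 4 Richardson–Romberg extrapolation

Consider two runs, at rates $\gamma$ and $2\gamma$, that share their data and starting point. Using one Gaussian sequence for both, put
$$\hat\Delta_k=2\Delta_k(\gamma)-\Delta_k(2\gamma),\qquad\hat\Delta_k^\diamond=(2Q_\gamma^k-Q_{2\gamma}^k)\Delta_0-2L_k^\diamond(\gamma)+L_k^\diamond(2\gamma).$$

**Theorem 4.1 (Richardson–Romberg KMT and FCLT).** *Under the hypotheses of (4), with (1) holding at both rates, the bound (4) holds for $\hat\Delta_k-\hat\Delta_k^\diamond$ with offset $C(\gamma^{-1}+n\gamma^{3/2})$. If $\sqrt n\gamma\to\infty$ and $n\gamma^3\to0$, then in $D([0,1],\mathbb R^d)$,*
$$\frac1{\sqrt n}\sum_{k\le nt}\hat\Delta_k\Rightarrow-A^{-1}S^{1/2}B(t).$$

This gives Theorems 4.3 and 4.4 of Keslin and Wu (2026). Appendix B deduces it from (3) by linearity.

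## 5 Discussion

The bound (3) separates the SGD analysis from the Gaussian coupling. The variable $Y$ is a function of the data alone, so any coupling of the i.i.d. noise transfers to the accumulated errors with the factor $1/\mu$. Keslin and Wu also prove a burn in approximation and an Ornstein–Uhlenbeck approximation of individual iterates. Those results have different hypotheses and separate proofs, and we do not revisit them.

## Appendix A. KMT with bias

Write $q=1-\mu\gamma$ and $H_k(y)=\nabla g(\theta^*+y,X_k)$, so that $\Delta_k=\Delta_{k-1}-\gamma H_k(\Delta_{k-1})$. Let $\mathbb E_k$ denote expectation given $X_1,\dots,X_k$. Since $X_k$ is independent of the past, moment bounds proved for fixed $y$ hold conditionally at $y=\Delta_{k-1}$.

Assumptions 1 and 2 give $\mu I_d\preceq DF\preceq L_rI_d$, and (1) gives $\gamma L_r\le1$. Hence $|Q|\le q$, and $y\mapsto y-\gamma F(y)$ is $q$-Lipschitz. Also $D^2F$ is bounded, because for a unit vector $v$ the matrix $D^2F(y)[v,\cdot]$ is within $K/2$ of $DF(y+v)-DF(y)$.

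We use the following published results.

**Martingale inequalities.** If $s\ge2$, $U,V\in L^s$ and $\mathbb E[V\mid U]=0$, then
$$\|U+V\|_s^2\le\|U\|_s^2+(s-1)\|V\|_s^2\tag{A.1}$$
(Rio, 2009, Section 2). To pass from real variables to vectors, apply the real case to $\xi^\top U$ and $\xi^\top V$ with an independent $\xi\sim N(0,I_d)$, and use $\|\xi^\top U\|_s=\|\xi_1\|_s\|U\|_s$.

Doob's inequality bounds the $L^p$ norm of the running maximum of a martingale by $p/(p-1)$ times that of its last value. Together with (A.1), it gives, for any adapted sequence $V_k\in L^p$,
$$\Big\|\max_{m\le n}\Big|\sum_{k=1}^m(V_k-\mathbb E_{k-1}V_k)\Big|\Big\|_p\le C\Big(\sum_{k=1}^n\|V_k\|_p^2\Big)^{1/2}.\tag{A.2}$$

**Coupling of i.i.d. vectors.** Let $Z_k$ be i.i.d. and centered, with covariance $S$ and a finite moment of order $p_1\ge2$. For each $n$ there is a coupling with i.i.d. $Z_k^\diamond\sim N(0,S)$ such that
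$$\mathbb E\max_{m\le n}\Big|\sum_{k=1}^m(Z_k-Z_k^\diamond)\Big|^{p_1}\le c(p_1,d,S)\,n\,\mathbb E|Z_1|^{p_1}\tag{A.3}$$
(Götze and Zaitsev, 2010; stated in this form in Götze and Zaitsev, 2011, Theorem 2). For singular $S$, apply this on the range of $S$. To place the Gaussian vectors on the same space as the data, draw them from their conditional law given $Z_1,\dots,Z_n$.

**Lemma A.1 (Poisson equation).** *We have $|\phi_s(y)|\le e^{-\mu s}|y|$. The function $w$ in (5) has a bounded, Lipschitz second derivative, and*
$$|Dw(y)|\le C|y|,\qquad Dw(y)F(y)=R(y),\qquad D^2w(0)[S]=-2b.\tag{A.4}$$

*Proof.* Since $F$ is Lipschitz and twice continuously differentiable, the flow exists for all time and may be differentiated twice in $y$ (Hartman, 2002, Chapter V). The derivatives $J_s=D\phi_s(y)$ and $P_s=D^2\phi_s(y)$ satisfy $J_0=I_d$, $P_0=0$ and
$$\dot J_s=-DF(\phi_s)J_s,\qquad\dot P_s=-DF(\phi_s)P_s-D^2F(\phi_s)[J_s,J_s].$$
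Because $DF\succeq\mu I_d$, variation of constants gives
$$\dot v_s=-DF(\phi_s)v_s+f_s,\quad|f_s|\le ce^{-2\mu s}\quad\Longrightarrow\quad|v_s|\le(|v_0|+c/\mu)e^{-\mu s}.\tag{A.5}$$
This yields first $|J_s|\le e^{-\mu s}$ and then $|P_s|\le Ce^{-\mu s}$. As $\phi_s(0)=0$, the bound on $|\phi_s(y)|$ follows.

Let primes refer to a second starting point $y'$. The two derivative bounds give $|\phi_s-\phi_s'|+|J_s-J_s'|\le Ce^{-\mu s}|y-y'|$. The difference $P_s-P_s'$ solves the equation in (A.5) with
$$f_s=\{DF(\phi_s')-DF(\phi_s)\}P_s'+D^2F(\phi_s')[J_s',J_s']-D^2F(\phi_s)[J_s,J_s].$$
Since $D^2F$ is bounded and Lipschitz, $|f_s|\le Ce^{-2\mu s}|y-y'|$. Hence $|P_s-P_s'|\le Ce^{-\mu s}|y-y'|$. Differentiating under the integral now shows that $u(y)=\int_0^\infty\phi_s(y)\,ds$ has a bounded, Lipschitz second derivative. So does $w(y)=y-Au(y)$.

At $y=0$ we have $J_s=e^{-sA}$, so $Du(0)=A^{-1}$ and $Dw(0)=0$. This gives the first part of (A.4). Differentiating $u(\phi_t(y))=\int_t^\infty\phi_s(y)\,ds$ at $t=0$ gives $Du(y)F(y)=y$, and hence the second part.

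For the third part put $W=D^2w(0)$. Comparing quadratic terms at zero in $Dw(y)F(y)=R(y)$ gives
$$W[y,Ay]=\tfrac12\nabla^3G(\theta^*)[y,y].$$
Averaging over $y\sim N(0,\Gamma)$ gives $W[\Gamma A]=-b$. Since $W$ is symmetric, $W[S]=2W[\Gamma A]=-2b$. ∎

**Lemma A.2 (Distance to the flow).** *For all $k\ge0$, $\|\Delta_k-x_k\|_r\le C\sqrt\gamma$. Consequently, with $a_k=e^{-\mu k\gamma}+\sqrt\gamma\le2$,*
$$|x_k|+\|\Delta_k\|_r\le Ca_k,\qquad\sum_{k=0}^na_k^2\le C\sigma^2.\tag{A.6}$$

*Proof.* By Lemma A.1, $|\dot x(s)|+|\ddot x(s)|\le Ce^{-\mu s}$. Therefore
$$x_k=x_{k-1}-\gamma F(x_{k-1})+\delta_k,\qquad|\delta_k|\le C\gamma^2e^{-\mu(k-1)\gamma}.\tag{A.7}$$
Let $\varepsilon_k=\|\Delta_k-x_k\|_r$. Write $\Delta_k-x_k=U+V$, where $U=\mathbb E_{k-1}(\Delta_k-x_k)$ and $V=-\gamma\{H_k(\Delta_{k-1})-F(\Delta_{k-1})\}$.

Contraction and (A.7) give $\|U\|_r\le q\varepsilon_{k-1}+C\gamma^2$. By convexity of the square,
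$$\|U\|_r^2\le q\varepsilon_{k-1}^2+C\gamma^3.$$
From $\|H_k(y)-F(y)\|_r\le M_r+2L_r|y|$ and $|x_{k-1}|\le|\Delta_0|$ we get
$$\|V\|_r^2\le\gamma^2(C+2L_r\varepsilon_{k-1})^2\le5\gamma^2(C^2+L_r^2\varepsilon_{k-1}^2).$$
Condition (1) implies $5(r-1)L_r^2\gamma\le5\mu/6$. So (A.1) gives
$$\varepsilon_k^2\le(1-\mu\gamma/6)\varepsilon_{k-1}^2+C\gamma^2.$$
As $\varepsilon_0=0$, we obtain $\varepsilon_k^2\le C\gamma$. Then (A.6) follows from $|x_k|\le e^{-\mu k\gamma}|\Delta_0|$ and a geometric sum. ∎

**Lemma A.3 (Corrected increments).** *Let*
$$\zeta_k=\frac{w(\Delta_k)-w(\Delta_{k-1})}\gamma+H_k(\Delta_{k-1})-Z_k-A\Delta_{k-1}+\gamma b.$$
*There is $Y_1\ge0$ with $\|Y_1\|_p\le C\sigma$ such that $\max_{m\le n}|\sum_{k\le m}\zeta_k|\le Cn\gamma^{3/2}+Y_1$.*

*Proof.* Condition on the past, and abbreviate $y=\Delta_{k-1}$, $H=H_k(y)$, $Z=Z_k$ and $\psi=\gamma+|y|+|y|^2$. Conditionally, $\|H-Z\|_r\le L_r|y|$ and $\|H\|_r\le M_r+L_r|y|$. Alongside $\zeta_k$ we consider
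$$\eta_k=\frac{|\Delta_k|^2-|\Delta_{k-1}|^2}\gamma=-2y^\top H+\gamma|H|^2.$$

*The martingale parts.* Since $|Dw(y)|\le C|y|$,
$$|\zeta_k|+|\eta_k|\le C\big(|y||H|+\gamma|H|^2+|H-Z|+|y|+\gamma\big).$$
As $r=2p$, the right side has conditional $L^p$ norm at most $C\psi$. By (A.6), it follows that $\|\zeta_k\|_p+\|\eta_k\|_p\le Ca_{k-1}$. Put
$$N_\zeta=\max_{m\le n}\Big|\sum_{k\le m}(\zeta_k-\mathbb E_{k-1}\zeta_k)\Big|,$$
and define $N_\eta$ in the same way. Then (A.2) and (A.6) give
$$\|N_\zeta\|_p+\|N_\eta\|_p\le C\sigma.\tag{A.8}$$

*The drift in one step.* By Taylor's formula and $b=-\frac12\mathbb EW[Z,Z]$, where $W=D^2w(0)$,
$$\zeta_k=\{H-Z-Ay-Dw(y)H\}+\gamma\int_0^1(1-t)\big\{D^2w(y-t\gamma H)[H,H]-\mathbb EW[Z,Z]\big\}\,dt.$$
The first brace has conditional mean $R(y)-Dw(y)F(y)=0$. Since $D^2w$ is bounded and Lipschitz,
$$\big|D^2w(y-t\gamma H)[H,H]-W[Z,Z]\big|\le C|H-Z|(|H|+|Z|)+C(|y|+\gamma|H|)|Z|^2.$$
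By Hölder's inequality the right side has conditional mean at most $C\psi$. As $\sqrt\gamma\,\psi\le2(\gamma+|y|^2)$, we obtain
$$|\mathbb E_{k-1}\zeta_k|\le C\gamma\psi\le C\gamma^{3/2}+C\sqrt\gamma\,|\Delta_{k-1}|^2.\tag{A.9}$$

*The total drift.* Strong convexity and $2\gamma L_r^2\le\mu$ give
$$\mathbb E_{k-1}\eta_k\le-2\mu|y|^2+2\gamma(M_r^2+L_r^2|y|^2)\le-\mu|y|^2+C\gamma.$$
The $\eta_k$ telescope, so $\sum_{k\le n}\eta_k\ge-|\Delta_0|^2/\gamma$. Hence
$$\mu\sum_{k=1}^n|\Delta_{k-1}|^2\le Cn\gamma-\sum_{k=1}^n\mathbb E_{k-1}\eta_k\le Cn\gamma+\frac{|\Delta_0|^2}\gamma+N_\eta.\tag{A.10}$$
Summing (A.9) and inserting (A.10) gives
$$\max_{m\le n}\Big|\sum_{k\le m}\zeta_k\Big|\le Cn\gamma^{3/2}+Y_1,\qquad Y_1=N_\zeta+C\gamma^{-1/2}+C\sqrt\gamma\,N_\eta.$$
By (A.8), $\|Y_1\|_p\le C\sigma$. ∎

**Proof of Theorem 3.1.** Both processes start at $\Delta_0$, and
$$\Delta_k=Q\Delta_{k-1}-\gamma\{H_k(\Delta_{k-1})-A\Delta_{k-1}\},\qquad\Delta_k^\diamond=Q\Delta_{k-1}^\diamond-\gamma\{Z_k^\diamond-\gamma b+R(x_{k-1})\}.$$
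Subtract, and sum over $k\le m$. For $\Sigma_m=\sum_{k\le m}(\Delta_k-\Delta_k^\diamond)$ this gives $\Sigma_m=Q\Sigma_{m-1}-\gamma U_m$, where
$$U_m=\sum_{k=1}^m\{H_k(\Delta_{k-1})-A\Delta_{k-1}+\gamma b-Z_k^\diamond-R(x_{k-1})\}.$$
Therefore
$$|\Sigma_m|\le\gamma\sum_{j=1}^mq^{m-j}|U_j|.\tag{A.11}$$

By (A.4), $\frac d{ds}w(x(s))=-R(x(s))$, so $w(\Delta_0)=w(x_j)+\int_0^{j\gamma}R(x(s))\,ds$. Telescoping the increments of $w$ in $\zeta_k$ now gives the identity
$$U_j=\sum_{k=1}^j(Z_k-Z_k^\diamond)+\sum_{k=1}^j\zeta_k+\rho_j-\beta_j,\tag{A.12}$$
where
$$\rho_j=\frac1\gamma\int_0^{j\gamma}R(x(s))\,ds-\sum_{k=1}^jR(x_{k-1}),\qquad\beta_j=\frac{w(\Delta_j)-w(x_j)}\gamma.$$

The term $\rho_j$ is a Riemann sum error. It is bounded by the total variation of $R(x(\cdot))$, so $|\rho_j|\le L_r\int_0^\infty|\dot x(s)|\,ds\le C$.

For the endpoint term, (A.4) gives $|\beta_j|\le C\gamma^{-1}(|\Delta_j|+|x_j|)|\Delta_j-x_j|$. By Hölder's inequality and Lemma A.2, $\|\beta_j\|_p\le C\gamma^{-1/2}a_j$. For every $m\le n$, Cauchy–Schwarz gives
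$$\gamma\sum_{j=1}^mq^{m-j}|\beta_j|\le Y_2:=\Big(\frac\gamma\mu\sum_{j=1}^n|\beta_j|^2\Big)^{1/2}.$$
The triangle inequality in $L^{p/2}$ and (A.6) show that $\|Y_2\|_p^2\le C\sum_{j\le n}a_j^2\le C\sigma^2$.

The weights $\gamma q^{m-j}$ in (A.11) sum to at most $1/\mu$. Inserting (A.12) and applying Lemma A.3 therefore proves (3) with $Y=(Y_1+C)/\mu+Y_2$. Since $\sigma\ge1$, we have $\|Y\|_p\le C\sigma$.

Finally, choose the coupling (A.3). On the event in (4), one of the two random terms on the right of (3) exceeds $z/2$. Markov's inequality at orders $p_1$ and $p$ gives (4). ∎

## Appendix B. FCLT and Richardson–Romberg variants

**Lemma B.1.** *Uniformly in $m$ and $\gamma$, with a deterministic error term,*
$$\sum_{k=1}^m\Delta_k^\diamond=-\sum_{k=1}^mL_k^\diamond+m\gamma A^{-1}b+\frac1\gamma\int_0^{m\gamma}x(s)\,ds+O(1).\tag{B.1}$$
*If $n\gamma/\log n\to\infty$, then $n^{-1/2}\sum_{k\le nt}L_k^\diamond\Rightarrow A^{-1}S^{1/2}B(t)$ in $D([0,1],\mathbb R^d)$.*

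*Proof.* Let $h_k=\Delta_k^\diamond+L_k^\diamond-x_k-\gamma A^{-1}b$. By (2) and (A.7), $h_k=Qh_{k-1}-\delta_k$ and $h_0=-\gamma A^{-1}b$. Hence
$$\sum_k|h_k|\le(\mu\gamma)^{-1}\Big(|h_0|+\sum_k|\delta_k|\Big)\le C.$$
Replacing $\sum_{k=1}^mx_k$ by $\gamma^{-1}\int_0^{m\gamma}x(s)\,ds$ costs at most $\int_0^\infty|\dot x(s)|\,ds\le C$. This proves (B.1).

Summing $L_k^\diamond=QL_{k-1}^\diamond+\gamma Z_k^\diamond$ gives
$$A\sum_{k=1}^mL_k^\diamond=\sum_{k=1}^mZ_k^\diamond-\gamma^{-1}QL_m^\diamond.$$
Each $L_m^\diamond$ is centered Gaussian with $\mathbb E|L_m^\diamond|^2\le C\gamma$. A union bound gives $\max_{m\le n}|L_m^\diamond|=O_{\mathbb P}(\sqrt{\gamma\log n})$. The last term in the display is thus uniformly $o_{\mathbb P}(\sqrt n)$, and Donsker's theorem applies to the sum of the $Z_k^\diamond$. ∎

**Proof of Theorem 3.2.** Condition (1) holds for large $n$. Apply (4) with $p=2$ and $p_1=4$. Since $n\gamma^{3/2}+n^{1/4}+\sigma=o(\sqrt n)$, we may replace $\Delta_k$ by $\Delta_k^\diamond$. Divide (B.1) by $\sqrt n$ and take $m=\lfloor nt\rfloor$. The deterministic terms converge uniformly on $[\epsilon,1]$ to those in the stated limit. The Gaussian term converges by Lemma B.1. ∎

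**Proof of Theorem 4.1.** Apply (B.1) at both rates. The terms containing $b$ cancel in the extrapolation. The two integral terms and the sums of $Q_\gamma^k\Delta_0$ and $Q_{2\gamma}^k\Delta_0$ are all $O(1/\gamma)$. Hence
$$\max_{m\le n}\Big|\sum_{k=1}^m\{2\Delta_k^\diamond(\gamma)-\Delta_k^\diamond(2\gamma)-\hat\Delta_k^\diamond\}\Big|\le C/\gamma.$$
Now use (3) at both rates with the single coupling (A.3), and apply Markov's inequality as before. This proves the tail bound.

Under the stated scaling, $\gamma^{-1}+n\gamma^{3/2}+n^{1/4}+\sigma=o(\sqrt n)$. Taking $p_1=4$, we may therefore replace $\hat\Delta_k$ by $-2L_k^\diamond(\gamma)+L_k^\diamond(2\gamma)$. By the proof of Lemma B.1, the partial sums of this sequence equal $-A^{-1}\sum_{k\le m}Z_k^\diamond+o_{\mathbb P}(\sqrt n)$, uniformly in $m\le n$. Donsker's theorem completes the proof. ∎
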